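\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathrm{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Strategic Bidding in an Accumulating Priority Queue: Uniqueness, Stability and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Haviv and Ravner, in which customers with linear waiting costs buy the rates at which they accumulate priority in an unobservable M/G/$1$ queue. Haviv and Ravner conjectured that with finitely many types and a linear price the Nash equilibrium is unique. We prove a stronger statement: there is exactly one equilibrium for any type space and any non-degenerate convex prices, which may depend on the type and include budgets. The proof rests on the concavity of the expected waiting time in the bids of the others. For finitely many types, the continuous-time best response dynamics converge exponentially from all positive affordable bids, and under linear prices the equilibrium can be found by a one-dimensional search. Finally, under service time pricing with a fixed number $N$ of types, the worst-case ratio of equilibrium to optimal waiting costs is of exact order $(1-\rho)^{-1+1/(2^N-1)}$ as the load $\rho$ tends to one.
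\end{abstract}

\section{Introduction}

In an accumulating priority (AP) queue each waiting customer gains priority at her own constant rate, and the server always takes next the customer who has gained the most. Urgent customers are favoured, but a long wait makes up for a low rate. When the rates are for sale, the benefit of a higher rate depends on what everybody else buys, so the customers play a game. In order to predict the effect of a price list, the operator needs to know that this game has a single equilibrium and that the customers can find their way to it.

The game was introduced by Haviv and Ravner \cite{HR}, for $N$ customer types and a linear price. For $N=1$ they found the unique equilibrium. For general $N$ they showed that every equilibrium solves a system of $N$ non-linear equations (their Theorem 5.2), and conjectured that there is only one (their Conjecture 5.6). The difficulty is that best responses are not monotone. They also reported numerical evidence that Rosen's diagonal condition \cite{Rosen} holds and that best response iterations converge.

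We prove the conjecture for a much larger class of games. Theorem~\ref{thm:main} gives existence and uniqueness, among all mixed profiles, for an arbitrary type space and convex type-dependent prices (Assumption~\ref{ass:P}). No moment condition is imposed on the waiting costs, and the equilibrium is the solution of a convex minimisation problem. The key step is Lemma~\ref{lem:concave}: the expected waiting time at a given positive bid is a jointly concave function of the bids of all types. For finitely many types we further verify Rosen's condition, prove exponential convergence of the continuous-time best response dynamics, and reduce the computation under linear prices to a search over one scalar. Lastly, we find the order of the price of anarchy of the service time pricing proposed in \cite{HR}. As the load $\rho$ tends to one it grows like $(1-\rho)^{-2/3}$ for two types, like $(1-\rho)^{-6/7}$ for three, and so on.

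The AP regime and the recursion for its mean waiting times are due to Kleinrock \cite{K64,K76}. The waiting time distributions were obtained by Stanford et al.\ \cite{STZ}, and heavy traffic was studied by Oz et al.\ \cite{OSZ}. On the strategic side, the closest work after \cite{HR} is that of Abeywickrama et al.\ \cite{AHOZ}. They showed that homogeneous customers who choose from a finite list of rates have one or two pure equilibria. We know of no earlier uniqueness result for heterogeneous customers. Bidding in the related discriminatory processor sharing queue was analysed by Haviv and van der Wal \cite{HW} for one type. Wu et al.\ \cite{WBJ} treated several types in that queue, and obtained uniqueness and efficiency bounds for a heavy traffic approximation of the game.

Once concavity is available, we use established ideas from game theory. Goodman \cite{Goodman} observed that Rosen's condition holds when costs are strictly convex in one's own action, concave in the actions of the others, and have a convex weighted sum. Even-Dar et al.\ \cite{EMN} called games of this kind socially concave. Exponential decay of the total regret under best response dynamics was proved by Hofbauer and Sorin \cite{HS} for concave--convex zero-sum games, and by Ghosh \cite{Ghosh} for socially concave games. Our game is non-atomic and its costs are discontinuous at zero bids, so we give the adapted arguments in full.

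\section{Queueing model and preliminaries}

Customers arrive at a single server according to a Poisson process. Their types lie in a measurable space $\Theta$, and the arrival rates form a finite measure $\lambda$ on $\Theta$. Service times are independent, with first moment $\overline{x}_\theta>0$ and second moment $\overline{x^2}_\theta$ for type $\theta$. Let $\nu(d\theta)=\overline{x}_\theta\lambda(d\theta)$ be the load measure. We assume that
\[
\rho:=\nu(\Theta)\in(0,1),\qquad \W_0:=\frac12\int\overline{x^2}_\theta\,\lambda(d\theta)<\infty ,
\]
and we put
\[
K:=\frac{\rho\W_0}{1-\rho},\qquad M:=\frac{\W_0}{(1-\rho)^2}.
\]
When $\Theta=\{1,\ldots,N\}$ we write $\rho_i=\nu(\{i\})$ and assume $\rho_i>0$.

A customer with rate $a\geq0$ who has waited $t$ time units has priority $at$. Service is non-preemptive, and ties are broken by order of arrival. Let $\mu(A)$ be the load of the customers whose rates lie in $A\subseteq[0,\infty)$, let $z=\mu(\{0\})$, and define
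\[
D(s):=1-\int_{(s,\infty)}\Big(1-\frac sb\Big)\mu(db),\qquad s\geq0 .
\]
This function is continuous, non-decreasing and concave, with $D(0)=1-\rho+z$ and $D(\infty)=1$.

The expected queueing time $\W(a)$ of a customer with rate $a>0$ is bounded in $a$ and satisfies Kleinrock's balance equation
\begin{equation}\label{eq:balance}
\W(a)=\W_0+\int\min\Big\{1,\frac ba\Big\}\W(b)\,\mu(db)+\big(1-D(a)\big)\W(a).
\end{equation}
The three terms are the residual service, the queued work that she does not overtake, and the work that overtakes her. The equation is derived in \cite[pp.~126--131]{K76} for finitely many rates, and in the appendix of \cite{HR} for rate distributions made of atoms and densities. For any other $\mu$ we take it as the definition of the model. Customers with rate zero form a lowest absolute priority class, so by Cobham's formula \cite{Cobham},
\[
\W(0)=\frac{\W_0}{(1-\rho)D(0)}\leq M .
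\]

Our first lemma rewrites \eqref{eq:balance} in a convenient form. Part 2 is the classical conservation law, and the convexity in part 3 appears in \cite[Lemma 2.2]{HR}.

\begin{lemma}\label{lem:W}
For every $\mu$ the following hold.
\begin{enumerate}
\item The only bounded solution of \eqref{eq:balance} is
\begin{equation}\label{eq:W}
\W(a)=\W_0\int_0^1\frac{du}{D(au)^2},\qquad a>0 .
\end{equation}
In particular $\W'(a)=-G(a)/a^2$, where $G$ is the non-decreasing function
\begin{equation}\label{eq:G}
G(a):=\W_0\int_0^a\big(D(s)^{-2}-D(a)^{-2}\big)\,ds .
\end{equation}
\item $\int \W\,d\mu=K$.
\item $\W$ is convex on $(0,\infty)$ and $0<\W\leq M$. If $z>0$ then $\W(0+)<\W(0)$. If $z=0$ then $\W(0)=M$, and $\W$ is continuous and strictly convex on $[0,\infty)$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. A \emph{pure profile} is a measurable function $\vb=(b_\theta)$ from $\Theta$ to $[0,\infty)$. We write $\W(a;\vb)$ for the waiting time when $\mu$ is the image of $\nu$ under $\vb$. Convex combinations of profiles are taken type by type. That is, we average the rates and not their distributions.

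\begin{lemma}\label{lem:concave}
For every $a>0$, the function $\vb\mapsto\W(a;\vb)$ is concave on the set of pure profiles.
\end{lemma}

\begin{proof}
Let $S(t)=1-D(at)\in[0,\rho]$. By the definition of $D$,
\[
S(t)=\int_\Theta\int_0^1\mathbf{1}\{ub_\theta/a>t\}\,du\,\nu(d\theta).
\]
For $q\geq0$ put $I_q(\vb)=\int_0^1(S(t)-q)^+dt$. Since $S$ is non-increasing,
\[
I_q(\vb)=\max_{0\leq v\leq1}\int_0^v(S(t)-q)\,dt
=\max_{0\leq v\leq1}\left\{\int_\Theta\int_0^1\min\Big\{v,\frac{ub_\theta}{a}\Big\}du\,\nu(d\theta)-qv\right\}.
\]
The expression being maximised is jointly concave in $(v,\vb)$, so $I_q$ is concave. By Taylor's formula,
\[
\frac1{(1-y)^2}=1+2y+\int_0^\rho\frac{6(y-q)^+}{(1-q)^4}\,dq,\qquad 0\leq y\leq\rho .
\]
Substituting $y=S(t)$ and using \eqref{eq:W} gives
\[
\frac{\W(a;\vb)}{\W_0}=1+2I_0(\vb)+\int_0^\rho\frac{6I_q(\vb)}{(1-q)^4}\,dq,
\]
which is a positive combination of concave functions.
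\end{proof}

In effect, the proof identifies the waiting time as a rank-dependent functional in the sense of Yaari \cite{Yaari}. The formula for $I_q$ is of the kind used by Rockafellar and Uryasev \cite{RU}.

\section{Purchasing priorities}

Each customer chooses a rate, her bid, knowing her type but not the state of the queue. A single customer has no effect on $\mu$. If she is of type $\theta$ and bids $a\geq0$, her cost is $C_\theta\W(a)+P_\theta(a)$.

\begin{assumption}\label{ass:P}
The waiting cost $C_\theta\in(0,\infty)$ is measurable in $\theta$, and the price $P_\theta(a)\in[0,\infty]$ is jointly measurable. Each $P_\theta$ is convex and lower semicontinuous with $P_\theta(0)=0$. It is also non-degenerate: it is finite at some $a>0$ and is not identically zero.
\end{assumption}

This assumption is in force unless we say otherwise. The model of \cite{HR} is the case of finite $\Theta$ and $P_\theta(a)=a$. Infinite prices express budgets or caps on the rates. We divide the cost of type $\theta$ by $C_\theta$, and write $p_\theta=P_\theta/C_\theta$.

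\begin{definition}
A mixed profile is a measurable family $(F_\theta)$ of distributions on $[0,\infty)$. It induces $\mu=\int F_\theta\,\nu(d\theta)$. It is a Nash equilibrium if, for $\nu$-almost every $\theta$, the distribution $F_\theta$ is concentrated on the minimisers of $\W+p_\theta$. Profiles that agree $\nu$-almost everywhere are identified.
\end{definition}

Fix a constant $L\geq M$ and let $\overline{b}_\theta=\max\{a:p_\theta(a)\leq L\}\in(0,\infty)$. On $[0,\overline{b}_\theta]$ the function $p_\theta$ is continuous and bounded by $L$. Any larger bid is strictly worse than bidding zero. Let $\B$ be the set of pure profiles with $0\leq b_\theta\leq\overline{b}_\theta$, and let $\B_+$ consist of those that are positive almost everywhere.

\begin{lemma}\label{lem:pure}
Every equilibrium is pure and belongs to $\B_+$. Against any $\vb\in\B_+$ each type has a unique best response $r_\theta(\vb)$, and $\vr(\vb)\in\B$.
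\end{lemma}

\begin{proof}
If $z>0$ then $\W(0+)<\W(0)$ while $p_\theta(0+)=0$, so zero is nobody's best response. Hence $z=0$ in equilibrium. Whenever $z=0$, the function $\W+p_\theta$ is continuous and strictly convex on $[0,\overline{b}_\theta]$, and so has a unique minimiser $r_\theta$. This minimiser is measurable in $\theta$, because $r_\theta\leq x$ exactly when no rational bid above $x$ has a strictly lower cost than $x$.
\end{proof}

To deal with the discontinuity at zero, let $\widehat\W(a;\vb)=\W(a;\vb)$ for $a>0$ and $\widehat\W(0;\vb)=M$. Then $\widehat\W\geq\W$, with equality if $\vb\in\B_+$. Following Nikaido and Isoda \cite{NI}, define for $\va,\vb\in\B$
\begin{align*}
\Gamma(\va,\vb)&:=K+\int p_\theta(b_\theta)\,\nu(d\theta)-\int\big[\widehat\W(a_\theta;\vb)+p_\theta(a_\theta)\big]\nu(d\theta),\\
R(\vb)&:=\sup_{\va\in\B}\Gamma(\va,\vb).
\end{align*}
All the integrands are bounded. Let $\vb\in\B_+$. By the conservation law, $\Gamma(\va,\vb)$ is then the aggregate gain from individual deviations from $b_\theta$ to $a_\theta$. Thus $R(\vb)=\Gamma(\vr(\vb),\vb)$ is the total regret.

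\begin{lemma}\label{lem:Gamma}
The functions $\Gamma$ and $R$ have the following properties.
\begin{enumerate}
\item $\Gamma$ is concave in $\va$ and convex in $\vb$. Also $\Gamma(\vb,\vb)\leq0$, with equality if $\vb\in\B_+$.
\item Under almost everywhere convergence, $\Gamma(\va,\cdot)$ is continuous for every $\va\in\B$, and $\Gamma(\cdot,\vb)$ is continuous for every $\vb\in\B_+$.
\item $R$ is convex and non-negative, and $R(\vb)=0$ if and only if $\vb$ is an equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\widehat\W(\cdot;\vb)$ is convex on $[0,\infty)$, since it is convex on $(0,\infty)$ and $M\geq\W(0+;\vb)$. The function $\widehat\W(a;\cdot)$ is concave by Lemma~\ref{lem:concave} if $a>0$, and is constant if $a=0$. Together with the conservation law, this proves part 1.

For $s>0$ the integrand $(1-s/b)\mathbf{1}\{b>s\}$ in the definition of $D$ is continuous in $b\geq0$. Part 2 therefore follows from Lemma~\ref{lem:W} and bounded convergence.

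The function $R$ is a supremum of convex functions. On $\B_+$ it is the total regret, which is non-negative and vanishes exactly at equilibria. If $\vb\notin\B_+$, then $\vb$ is not an equilibrium. Obtain $\va^\delta$ from $\vb$ by replacing each zero bid with $\delta\overline{b}_\theta$. As $\delta\downarrow0$,
\[
\Gamma(\va^\delta,\vb)\to z\big(\W(0;\vb)-\W(0+;\vb)\big)>0,
\]
so $R(\vb)>0$.
\end{proof}

\begin{lemma}\label{lem:exist}
An equilibrium exists.
\end{lemma}

\begin{proof}
We use Fan's inequality \cite{Fan}. Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space. If $f:X\times X\to\mathbb{R}$ is concave in the first variable, lower semicontinuous in the second, and non-positive on the diagonal, then some $y\in X$ satisfies $f(x,y)\leq0$ for all $x\in X$.

The map $\vb\mapsto(b_\theta/\overline{b}_\theta)$ identifies $\B$ with the $[0,1]$-valued elements of $L^2(\nu)$, which form a weakly compact convex set. By Lemma~\ref{lem:Gamma}, $\Gamma(\va,\cdot)$ is convex. It is also norm continuous, as one sees by passing to almost everywhere convergent subsequences. Hence it is weakly lower semicontinuous. Fan's inequality gives $\vb$ with $R(\vb)\leq0$, and this is an equilibrium.
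\end{proof}

\section{Homogeneous customers}

With a single type the equilibrium can be written down. This case also shows why a condition on the shape of the price is needed. We drop the type index, and denote the subdifferential of $P$ by $\partial P$.

\begin{proposition}\label{prop:homo}
Suppose there is one type. Under Assumption~\ref{ass:P}, the equilibrium bid is the unique $b>0$ with $CK/b\in\partial P(b)$. If instead $P(b)=b^\gamma$ with $0<\gamma<1-\rho$, then there is no pure equilibrium.
\end{proposition}

\begin{proof}
If everybody bids $b>0$, then Lemma~\ref{lem:W} gives $\W(b)=K/\rho$ and $\W'(b)=-K/b$. For convex $P$ the stated inclusion is therefore the condition for $b$ to be a best response to itself. It has a solution by Lemma~\ref{lem:exist}, and only one because $\partial P$ is non-decreasing.

Now let $P(b)=b^\gamma$. The bid zero is excluded as in Lemma~\ref{lem:pure}. At a positive equilibrium the first-order condition gives a payment of $b^\gamma=CK/\gamma$. Bidding zero saves this amount, and adds only $C(M-K/\rho)=CK/(1-\rho)$ to the waiting cost. This deviation is profitable.
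\end{proof}

For $P(b)=b$ we recover the bid $b^e=CK$ of \cite[Theorem 4.1]{HR}. On the other hand, for every exponent $\gamma\in(0,1)$ there are loads at which no pure equilibrium exists.

\section{Heterogeneous customers}

We are ready for the main result.

\begin{theorem}\label{thm:main}
For every type space, and all costs and prices satisfying Assumption~\ref{ass:P}, the game has exactly one Nash equilibrium $\vb^e$. It is pure and positive, and it is the unique minimiser of the convex function $R$ on $\B$. Moreover,
\begin{equation}\label{eq:minty}
\Gamma(\vb^e,\vb)\geq0\qquad\text{for all }\vb\in\B_+ .
\end{equation}
In particular, Conjecture 5.6 of \cite{HR} is true.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pure} and~\ref{lem:exist} there is an equilibrium $\vb^e$, and every equilibrium lies in $\B_+$. We prove \eqref{eq:minty} by Minty's device \cite{Minty}. Take $\vb\in\B_+$ and $h\in(0,1)$, and let $\vy_h=(1-h)\vb^e+h\vb\in\B_+$. By Lemma~\ref{lem:Gamma},
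\[
0=\Gamma(\vy_h,\vy_h)\leq(1-h)\Gamma(\vy_h,\vb^e)+h\Gamma(\vy_h,\vb)\leq h\Gamma(\vy_h,\vb),
\]
where the last step uses $R(\vb^e)=0$. Dividing by $h$ and letting $h\downarrow0$ gives \eqref{eq:minty}.

Suppose that $\vb$ is an equilibrium too. We have
\[
\Gamma(\vb^e,\vb)=\int\big[\W(b_\theta;\vb)+p_\theta(b_\theta)-\W(b^e_\theta;\vb)-p_\theta(b^e_\theta)\big]\nu(d\theta).
\]
For almost every $\theta$ the bid $b_\theta$ is the unique best response to $\vb$. The integrand is then non-positive, and it is negative if $b_\theta\neq b^e_\theta$. So \eqref{eq:minty} forces $\vb=\vb^e$. The statement about $R$ follows from part 3 of Lemma~\ref{lem:Gamma}.
\end{proof}

Inequality \eqref{eq:minty} says that, in aggregate, customers facing any profile in $\B_+$ do at least as well by switching to their equilibrium bids as by conforming.

From now on $\Theta=\{1,\ldots,N\}$. The same argument yields the non-atomic form of Rosen's condition, with weights $\rho_i/C_i$, which was left unverified in \cite{HR}. A prime denotes the derivative with respect to a single customer's bid.

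\begin{corollary}
For distinct $\va,\vb\in(0,\infty)^N$,
\[
\sum_{i=1}^N\rho_i(b_i-a_i)\big(\W'(b_i;\vb)-\W'(a_i;\va)\big)>0 .
\]
\end{corollary}

\begin{proof}
Let $\Gamma^0(\va,\vb)=K-\sum_i\rho_i\W(a_i;\vb)$ and $\vy_h=(1-h)\va+h\vb$. As before, $0\leq(1-h)\Gamma^0(\vy_h,\va)+h\Gamma^0(\vy_h,\vb)$. Divide by $h$ and let $h\downarrow0$. Using conservation and then strict convexity, we get
\[
\sum_i\rho_i(b_i-a_i)\W'(a_i;\va)\leq\sum_i\rho_i\big(\W(b_i;\vb)-\W(a_i;\vb)\big)<\sum_i\rho_i(b_i-a_i)\W'(b_i;\vb).\qedhere
\]
\end{proof}

Best responses follow the crowd at some profiles and avoid it at others \cite{HR}. We show next that this cannot produce cycles when all types move continuously, at a common speed, towards their best responses:
\begin{equation}\label{eq:BRD}
\frac{d}{dt}\vb(t)=\vr(\vb(t))-\vb(t).
\end{equation}

\begin{theorem}\label{thm:dyn}
Suppose that there are finitely many types and that Assumption~\ref{ass:P} holds. Let $b_i(0)>0$ and $P_i(b_i(0))<\infty$ for all $i$. Then \eqref{eq:BRD} has a solution on $[0,\infty)$, and every solution satisfies
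\[
R(\vb(t))\leq e^{-t}R(\vb(0))\qquad\text{and}\qquad\|\vb(t)-\vb^e\|=O(e^{-t/2}).
\]
\end{theorem}

The proof, which adapts the Lyapunov argument of \cite{HS,Ghosh}, is in the appendix.

\begin{remark}
Neither exponent can be improved. For one type, $P(b)=b$ and $0<b<b^e$, we have $r(b)=\sqrt{b^eb}$ \cite[Proposition 4.3]{HR}. Then $\sqrt{b^e}-\sqrt{b(t)}$ is proportional to $e^{-t/2}$, and $R(b)=(\rho/C)(\sqrt{b^e}-\sqrt b)^2$.
\end{remark}

We now turn to linear prices. Write $p_i(a)=a/c_i$ with $c_1\leq\cdots\leq c_N$, so that $c_i=C_i$ in the basic model of \cite{HR}. Let
\[
\sigma_i:=1-\sum_{k>i}\rho_k,\qquad i=0,\ldots,N .
\]
By Theorem~\ref{thm:main}, $\vb^e$ is the only positive solution of the first-order conditions
\begin{equation}\label{eq:FOC}
b_i^2=c_iG(b_i),\qquad i=1,\ldots,N,
\end{equation}
where $G$ is computed from $\vb$. Strict convexity of $\W$ gives $b_1\leq\cdots\leq b_N$. Since $G$ is non-decreasing, the equilibrium satisfies
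\begin{equation}\label{eq:order}
\frac{b_k}{b_i}\leq\sqrt{\frac{c_k}{c_i}}\quad(k\leq i),\qquad\text{and}\qquad D(b_i)\geq\sigma_i .
\end{equation}
As $D$ is affine on $[0,b_1]$, the first equation in \eqref{eq:FOC} reads
\begin{equation}\label{eq:b1}
b_1=\frac{c_1\W_0\,(D(b_1)-\sigma_0)}{\sigma_0D(b_1)^2},\qquad D(b_1)=\sigma_0+\sum_{k=1}^N\rho_k\frac{b_1}{b_k}.
\end{equation}

The system \eqref{eq:FOC} becomes triangular once the number $\tau^e=\sum_k\rho_k/b_k^e$ is known. Given a guess $\tau>\tau_0:=\sigma_0^3/(c_1\W_0)$, set $T_0=\tau$ and carry out the following steps for $i=1,\ldots,N$.
\begin{enumerate}
\item Put $D_i(s)=\sigma_0+\tau s-\sum_{k<i}\rho_k(s/b_k-1)^+$.
\item Let $b_i$ minimise the strictly convex function $\W_0\int_0^1D_i(au)^{-2}du+a/c_i$ over $a\geq0$.
\item Put $T_i=T_{i-1}-\rho_i/b_i$, and stop if $T_i\leq0$.
\end{enumerate}
Call $\tau$ \emph{high} if the procedure ends with $T_N>0$, \emph{exact} if it ends with $T_N=0$, and \emph{low} otherwise.

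\begin{proposition}\label{prop:search}
With $N$ types and linear prices, $\tau^e>\tau_0$. A guess $\tau>\tau_0$ is low if $\tau<\tau^e$ and high if $\tau>\tau^e$. The guess $\tau^e$ is exact and produces $\vb^e$, and the output is continuous near $\tau^e$. Hence bisection on $\tau$ converges to the equilibrium.
\end{proposition}

This proof is also in the appendix. In heavy traffic the equilibrium has a closed form.

\begin{corollary}
With $N$ types and linear prices, fix $c_1,\ldots,c_N$ and let $\rho_i\to\rho_i^*>0$, where $\sum_i\rho_i^*=1$. Then
\[
\frac{(1-\rho)\,b_i^e}{\W_0}\to\frac{\sqrt{c_i}}{\sum_k\rho_k^*/\sqrt{c_k}} .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:b1}, $b_1/\W_0\geq c_1\rho_1/\sigma_0\to\infty$. By \eqref{eq:G},
\[
0\leq G(b_i)-G(b_1)\leq\W_0b_i/D(b_1)^2\leq\W_0b_i/\rho_1^2 .
\]
Dividing by $b_i^2$ and using \eqref{eq:FOC} gives $b_1/b_i\to\sqrt{c_1/c_i}$. Now substitute in \eqref{eq:b1}.
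\end{proof}

This accounts for the bid ratios in Figure 4 of \cite{HR}, which approach $\sqrt2$, $\sqrt3$, $2$ and $\sqrt5$. The same square root rule appears in the approximate processor sharing game of \cite{WBJ}.

\section{Regulation and pricing}

The mechanism proposed in \cite{HR} charges a customer her bid times her realised service time. It corresponds to linear prices with $c_i=C_i/\overline{x}_i$, and so it orders the bids as the socially optimal $C\mu$ rule does. Its efficiency was examined numerically in \cite{HR}. The waiting costs per unit of time, in equilibrium and under the absolute $C\mu$ priorities, are
\[
J^e=\sum_{i=1}^N\rho_ic_i\W(b_i^e;\vb^e),\qquad J^*=\W_0\sum_{i=1}^N\frac{\rho_ic_i}{\sigma_{i-1}\sigma_i},
\]
the latter by Cobham's formula. Let $\mathrm{PoA}_N(\rho)$ be the supremum of $J^e/J^*$ over all systems with $N$ types and total load $\rho$.

\begin{theorem}\label{thm:poa}
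Let $\kappa_N=1-1/(2^N-1)$. Under service time pricing,
\[
\mathrm{PoA}_N(\rho)\leq1+\frac{N(N+1)}{2}(1-\rho)^{-\kappa_N}\qquad\text{for all }\rho\in(0,1),
\]
and
\[
\mathrm{PoA}_N(\rho)\geq\frac{1}{4N^3}(1-\rho)^{-\kappa_N}\qquad\text{if }1-\rho\leq2^{-(2^N-1)}.
\]
\end{theorem}

\begin{proof}
The bids and both costs depend on $c_i$ and $\W_0$ only through the products $c_i\W_0$, so we take $\W_0=1$. Write $\vb=\vb^e$. By \eqref{eq:W}, \eqref{eq:G} and \eqref{eq:FOC}, $c_i\W(b_i)=b_i+c_i/D(b_i)^2$. Since $D(b_i)^2\geq\sigma_{i-1}\sigma_i$,
\begin{equation}\label{eq:rev}
\sum_i\rho_ib_i\leq J^e\leq J^*+\sum_i\rho_ib_i .
\end{equation}

\emph{Upper bound.} It suffices to show that $\rho_ib_i\leq iJ^*\sigma_0^{-\kappa_N}$ for each $i$. The concave function $D$ lies above its chords, so $\int_s^tD^{-2}\leq(t-s)/(D(s)D(t))$. Take any indices $0=k_0<k_1<\cdots<k_m=i$. Splitting $[0,b_i]$ at the bids $b_{k_l}$ and using \eqref{eq:order}, we obtain
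\begin{equation}\label{eq:chain}
b_i=\frac{c_iG(b_i)}{b_i}\leq\frac{c_i}{b_i}\sum_{l=1}^m\frac{b_{k_l}}{\sigma_{k_{l-1}}\sigma_{k_l}}\leq\sum_{l=1}^m\frac{\sqrt{c_ic_{k_l}}}{\sigma_{k_{l-1}}\sigma_{k_l}} .
\end{equation}
For $1\leq k\leq i$ we have
\[
J^*\geq c_k\sum_{j\geq k}\Big(\frac1{\sigma_{j-1}}-\frac1{\sigma_j}\Big)=c_k\frac{1-\sigma_{k-1}}{\sigma_{k-1}},
\qquad
\rho_i\leq\sigma_i(1-\sigma_{i-1})\leq\sigma_i(1-\sigma_{k-1}).
\]
Hence $\rho_ic_k\leq J^*\sigma_i\sigma_{k-1}$. Put $y=\sqrt{\sigma_{i-1}}$ and $\zeta_k=\sqrt{\sigma_{k-1}}/\sigma_k$. Then \eqref{eq:chain} gives
\begin{equation}\label{eq:chain2}
\rho_ib_i\leq J^*\sum_{l=1}^m\frac{\sigma_i\,y\,\zeta_{k_l}}{\sigma_{k_{l-1}}}.
\end{equation}

Choose the indices one after the other, letting $k_l$ minimise $\zeta_k$ over $k_{l-1}<k\leq i$. Fix $l$, and write $j=k_{l-1}$, $n=i-j$ and $\zeta=\zeta_{k_l}$. By minimality, $\sigma_i\zeta\leq\sigma_i\zeta_i=y$ and
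\[
\zeta^{2^n-2}\leq\prod_{q=1}^{n-1}\zeta_{j+q}^{2^q}=\frac{\sigma_j}{y^{2^n}},
\]
because the product telescopes. As $\sigma_i\leq1$, it follows that
\[
(\sigma_iy\zeta)^{2^n-1}\leq(\sigma_i\zeta)\,\zeta^{2^n-2}y^{2^n-1}\leq\sigma_j .
\]
So each term of the sum in \eqref{eq:chain2} is at most $\sigma_j^{-\kappa_n}\leq\sigma_0^{-\kappa_N}$, and there are at most $i$ terms.

\emph{Lower bound.} Let $Q=(1-\rho)^{-1/(2^N-1)}\geq2$. Choose the loads and costs so that
\[
\sigma_j=Q^{1-2^{N-j}}\quad(0\leq j\leq N),\qquad c_j=\sigma_j^2\quad(1\leq j\leq N).
\]
Then $c_j/\sigma_{j-1}=Q$ and $\sigma_j/2\leq\rho_j\leq\sigma_j$. In particular $J^*\leq NQ$. By \eqref{eq:order} we have $b_1/b_k\leq\sigma_1/\sigma_k$, so $\sigma_1\leq D(b_1)\leq N\sigma_1$. Equation \eqref{eq:b1} now gives $b_1\geq\rho_1/(N^2\sigma_0)$, and therefore $b_N\geq b_1/\sigma_1\geq1/(2N^2\sigma_0)$. By \eqref{eq:rev},
\[
\frac{J^e}{J^*}\geq\frac{\rho_Nb_N}{NQ}\geq\frac1{4N^3\sigma_0Q}=\frac{(1-\rho)^{-\kappa_N}}{4N^3}.\qedhere
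\]
\end{proof}

For comparison, first-come first-served costs at most $J^*/(1-\rho)$. Since $\kappa_N\to1$ rapidly, putting the bids in the $C\mu$ order improves little on this worst-case exponent once there are more than a few types.

\section{Discussion}

The expected waiting time in an AP queue is convex in a customer's own bid and concave in the bids of the others, and its load-weighted average is constant. With convex prices, these three facts give the bidding game the structure of a convex--concave zero-sum game. This explains why the equilibrium is unique although best responses are not monotone.

Some questions remain. Theorem~\ref{thm:dyn} concerns continuous adjustment at a common speed, and does not cover the undamped iteration used numerically in \cite{HR}. Theorem~\ref{thm:poa} determines the exponent but not the best constant. For concave prices, Proposition~\ref{prop:homo} shows that mixed profiles must be considered, and we do not know when the equilibrium is then unique. Non-linear waiting costs and balking would also need new arguments, because in those models the normalised total waiting cost is no longer constant.

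\section*{Appendix - proofs}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
For $s>0$ the right derivative of $D$ is $T(s)=\int_{(s,\infty)}b^{-1}\mu(db)$, and $D(s)-sT(s)=1-\mu((s,\infty))$. Let $V(a)=\W_0\int_0^aD(s)^{-2}ds$.

1. The function in \eqref{eq:W} is $V(a)/a$, and it is bounded by $M$. It solves \eqref{eq:balance} if and only if
\begin{equation}\label{eq:V}
\int_{(0,\infty)}\min\{1,a/b\}\,V(b)\,\mu(db)=D(a)V(a)-a\W_0 .
\end{equation}
Observe that
\[
\int_{(s,\infty)}\min\{1,a/b\}\,\mu(db)=
\begin{cases}
D(a)-\big(D(s)-sT(s)\big),&s<a,\\
aT(s),&s\geq a.
\end{cases}
\]
Almost everywhere, $(s/D)'=(D-sT)/D^2$ and $(1/D)'=-T/D^2$. By Tonelli's theorem, the left side of \eqref{eq:V} therefore equals
\[
D(a)V(a)-\frac{a\W_0}{D(a)}+a\W_0\Big(\frac1{D(a)}-1\Big),
\]
which proves \eqref{eq:V}.

Let $\Delta$ be the absolute difference of two bounded solutions. Then
\[
D(a)\Delta(a)\leq\int_{(0,\infty)}\min\{1,b/a\}\Delta(b)\,\mu(db).
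\]
Integrate over $a>0$ with respect to $\mu$, and use $\int_{(0,\infty)}\min\{1,b/a\}\mu(da)=D(b)-D(0)$. The result is $D(0)\int_{(0,\infty)}\Delta\,d\mu\leq0$. So $\Delta$ vanishes $\mu$-almost everywhere on $(0,\infty)$, and then everywhere by the last display. The formula for $\W'$ follows by differentiating $V(a)/a$.

2. By Tonelli's theorem,
\[
\int_{(0,\infty)}\W\,d\mu=\W_0\int_0^\infty\frac{T(s)}{D(s)^2}\,ds=\W_0\Big(\frac1{D(0)}-1\Big).
\]
Adding $z\W(0)=\W_0\big(\frac1{1-\rho}-\frac1{D(0)}\big)$ gives $K$.

3. Since $D$ is positive and concave, $D^{-2}$ is convex, and so is \eqref{eq:W}. We have $\W(0+)=\W_0/D(0)^2$. This is less than $\W(0)$ if $z>0$, and equals $\W(0)=M$ if $z=0$. In the latter case $D$ is strictly increasing on some interval $[0,\delta]$, so $D^{-2}$ is strictly convex there. On any bounded interval of bids, the integrand in \eqref{eq:W} is then strictly convex in $a$ for all small $u>0$. Hence $\W$ is strictly convex.
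\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Choose $L$ so large that $\vb(0)\in\B_+$. This affects neither best responses nor regrets. By \eqref{eq:W}, $\W(a;\vb)$ is jointly continuous on $[0,\infty)\times(0,\infty)^N$. So $\Gamma$ is jointly continuous on $\B\times\B_+$, and $\vr$ and $R$ are continuous on $\B_+$ by the maximum theorem. Peano's theorem gives a local solution. Every solution satisfies
\[
\vb(t)=e^{-t}\vb(0)+\int_0^te^{-(t-s)}\vr(\vb(s))\,ds .
\]
Thus $e^{-t}b_i(0)\leq b_i(t)\leq\overline{b}_i$, and the solution extends to $[0,\infty)$ within $\B_+$.

\emph{Decay of the regret.} Fix $t$, and write $\vb=\vb(t)$, $\vr=\vr(\vb)$ and $\vr_h=\vr(\vb(t+h))$. For small $h>0$ let $\eta=1-e^{-h}<1/2$. Then $\vb(t+h)=(1-\eta)\vb+\eta\overline{\vr}_h$, where $\overline{\vr}_h\in\B$ is a weighted average of the best responses during $[t,t+h]$. With $\vy_h=(\vb+\overline{\vr}_h)/2$ we have $\vb(t+h)=(1-2\eta)\vb+2\eta\vy_h$. Convexity of $\Gamma$ in its second variable gives
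\[
R(\vb(t+h))=\Gamma(\vr_h,\vb(t+h))\leq(1-2\eta)R(\vb)+2\eta\,\Gamma(\vr_h,\vy_h).
\]
As $h\downarrow0$, both $\vr_h$ and $\overline{\vr}_h$ tend to $\vr$. Since $(\vb+\vr)/2\in\B_+$,
\[
\Gamma(\vr_h,\vy_h)\to\Gamma\Big(\vr,\frac{\vb+\vr}2\Big)\leq\frac12\Gamma(\vr,\vb)+\frac12\Gamma(\vr,\vr)\leq\frac12R(\vb).
\]
These inequalities hold by Lemma~\ref{lem:Gamma} even if $\vr$ has zero coordinates. So the upper right Dini derivative of the continuous function $R(\vb(t))$ is at most $-R(\vb(t))$. This proves the first bound.

\emph{Convergence of the bids.} On the compact set $\B$ the function $R$ is a supremum of continuous functions, hence lower semicontinuous. It is non-negative and vanishes only at $\vb^e$, so $\vb(t)\to\vb^e$. In particular $\beta:=\inf_{t,i}b_i(t)>0$.

Let $A=\max_i\overline{b}_i$. At all times, $D$ is affine on $[0,\beta]$ with slope at least $\rho/A$. For $u\leq\beta/A$, the function $a\mapsto D(au)^{-2}$ therefore has second derivative at least $6u^2\rho^2/A^2$ on $[0,A]$. For larger $u$ it is convex. By \eqref{eq:W}, $\W(\cdot;\vb(t))$ is strongly convex on $[0,A]$ with modulus $m=2\W_0\rho^2\beta^3/A^5$. Consequently
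\[
\frac m2\sum_i\rho_i\big(r_i(\vb(t))-b_i(t)\big)^2\leq R(\vb(t))\leq e^{-t}R(\vb(0)).
\]
Thus $\|d\vb/dt\|=O(e^{-t/2})$, and integrating over $[t,\infty)$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Put $\W_i(a)=\W_0\int_0^1D_i(au)^{-2}du$ for $i\geq1$. If stage $i$ is reached, then $D_i$ is concave with slope at least $T_{i-1}>0$. So $\W_i$ is strictly convex, differentiable for $a>0$, and takes values in $(0,M]$. Hence $b_i$ is well defined and $b_i\leq c_iM$. At the first stage $\W_1(a)=\W_0/(\sigma_0(\sigma_0+\tau a))$, which gives
\begin{equation}\label{eq:first}
\tau b_1=\sqrt{c_1\W_0\tau/\sigma_0}-\sigma_0 .
\end{equation}
The right side is positive precisely when $\tau>\tau_0$. For $i>1$ the functions $\W_i$ and $\W_{i-1}$ agree on $[0,b_{i-1}]$. Thus $\W_i'(b_{i-1})=-1/c_{i-1}\leq-1/c_i$, and $b_i\geq b_{i-1}$. By induction and the maximum theorem, the guesses for which stage $i$ is reached form an open set, on which $b_i$ and $T_i$ are continuous.

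Suppose that $\tau$ is exact. Then $\tau=\sum_k\rho_k/b_k$, so the function $D$ of the resulting profile is
\[
D(s)=\sigma_0+\tau s-\sum_{k=1}^N\rho_k(s/b_k-1)^+ .
\]
It agrees with $D_i$ on $[0,b_i]$. Hence $\W'(b_i;\vb)=-1/c_i$ for every $i$, and Theorem~\ref{thm:main} gives $\vb=\vb^e$ and $\tau=\tau^e$. Conversely, the function $D$ of $\vb^e$ has the displayed form with $\tau=\tau^e$. The first equilibrium condition is then \eqref{eq:first}, so $\tau^e>\tau_0$. The others show inductively that the procedure returns $b_i^e$ and $T_i=\sum_{k>i}\rho_k/b_k^e$. Thus $\tau^e$ is the only exact guess.

The high guesses form an open set, by continuity. So do the low ones. This is clear at a guess that stops with $T_i<0$. If it stops with $T_i=0$ and $i<N$, then every nearby guess has either $T_i\leq0$, or $T_{i+1}\leq T_i-\rho_{i+1}/(c_{i+1}M)<0$. By connectedness, each of the intervals $(\tau_0,\tau^e)$ and $(\tau^e,\infty)$ is entirely low or entirely high.

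As $\tau\downarrow\tau_0$, equation \eqref{eq:first} gives $b_1\to0$, so eventually $T_1<0$ and the first interval is low. As $\tau\to\infty$ it gives $\tau b_1\to\infty$, so eventually $T_i\geq\tau-\rho/b_1>0$ for all $i$ and the second interval is high.
\end{proof}

\end{document}
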